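# Learning Belief Propagation for Rating Estimation on Sparse Social Graphs with Many Unseparated Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp guarantees for rating estimation with a social graph usually require clusters that are far enough apart to be recovered. We prove one that requires no separation. There are $n$ users, at most $n^c$ items, and clusters that each hold at least an $n^{-c}$ share of the users, where $c>0$ is a small absolute constant. Each cluster has arbitrary unknown probabilities of liking the items. The sampling rate $p$ and noise rate $\theta$ are known, with $p(1-2\theta)\ge n^{-c}$. The graph is a bounded-degree stochastic block model whose unknown connectivity matrix has entries within a constant ratio and least singular value at least $n^{-c}$.

We give a polynomial-time estimator whose error on every rating is within $n^{-c}$ of an oracle that knows all parameters and sees the graph and ratings to depth $\Theta(\log n)$. When the graph quality $I_s$ satisfies $\limsup nI_s<1$, the estimator is asymptotically Bayes optimal given all the data. The main step is to learn the messages of belief propagation level by level, without estimating the model, at a loss per level that is independent of the number of clusters.

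## 1 Introduction

A social graph tells a recommender system which users are likely to share tastes. Ahn, Lee, Cha and Suh [1] quantified this in a model with two clusters, each with one rating vector, the two vectors differing on a constant fraction of the items. They found the number of ratings needed for exact recovery as a function of a graph quality $I_s$, and gave an efficient algorithm that attains it when $nI_s\to\infty$ and the number of items is $O(n)$. They proposed two further directions that concern us here: letting ratings vary inside a cluster, and asking for partial recovery.

With many clusters, personal ratings and few friends per user, the clusters cannot in general be recovered. The natural goal is then to predict each rating as well as the data permit. If the parameters were known, belief propagation would give the best prediction available from a user's neighborhood. But identifying the parameters of such a mixture needs separation and can take exponentially many samples in the number of clusters [15]. We ask whether the performance of belief propagation can be reached anyway.

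**Main contributions.** Our first result says that it can, for block models with a nonsingular connectivity matrix. The number of users we need is a fixed polynomial in the following quantities: the number of items, the inverse of the smallest cluster share, $e^{nI_s}$, natural accuracy and conditioning parameters, and $\Delta^{r+1}$. Here $r$ is the depth, and $\Delta$ bounds the mean degree and the ratio of edge probabilities. Since the exponent does not depend on $r$, we reach logarithmic depth with polynomially many clusters when $\Delta$ is bounded.

Second, we show that when $nI_s<1$, the value of all data beyond depth $r$ decays exponentially in $r$. The estimator is then asymptotically Bayes optimal. A standard reduction from noisy parity shows that the nonsingularity assumption cannot simply be dropped.

**Related works.** The threshold of [1] has been extended to several preference levels [2], hierarchical clusters [3] and item graphs [4]. These works concern exact recovery and need separated clusters. Optimal accuracy in sparse block models has been studied for a fixed number of communities [5, 6]. The locally optimal rule with node features, and the value of depth, are studied in [7, 8]. That rule is expressed through the true feature distributions, which we do not have.

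Spectral methods learn hidden Markov and latent tree models when the emissions are well conditioned [10, 11]. Our emissions may be arbitrarily ill conditioned. Conditional queries remove such assumptions for sequences [12], whereas our data are passive. Without a graph, our model is a mixture of $k$ product distributions on $m$ coordinates. For binary coordinates, the algorithms of [13, 14] take time $m^{O(k^3)}$ and $m^{O(k^2)}$.

We borrow several ideas. Observations that share a latent class are used in [11, 19]. Our compression routine adapts the iterated projections of Liu and Li [16] and Diakonikolas and Kane [17]. Fitting around a list of reference distributions has a counterpart for Gaussian mixtures [18]. The proof of Theorem 2 combines the boundary comparison of [5, 6] with the type of contraction bound used in [9]. The error analysis in Section 5.3, which keeps the loss per level free of the number of clusters, is to our knowledge new.

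**Notation.** Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_s$ for the $L^s$ norm under a stated probability measure. For differences of measures, $\|\cdot\|_1$ is total mass. Running time counts arithmetic operations on reals, and symmetric eigendecomposition is counted as polynomial time.

## 2 Model

Each of $n$ users independently receives a cluster $\sigma_i\in[k]$ with law $\pi$. Let $K$ be an integer with $\pi_a\ge1/K$ for all $a$. There are $m$ items. Given the clusters, the ratings $R_{ij}\in\{\pm1\}$ are independent, with $\Pr(R_{ij}=+1)=q_{\sigma_ij}$. The matrix $q\in[0,1]^{k\times m}$ is arbitrary.

**Observation model.** We observe the following.

*1. Noisy ratings.* Each rating is independently revealed with probability $p\in(0,1]$, and a revealed rating is flipped with probability $\theta\in[0,1/2)$. A user's observed *row* lies in $\Sigma^m$, where $\Sigma=\{+1,-1,0\}$.

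*2. Social graph.* Given the clusters, users $i,i'$ are joined with probability $W_{\sigma_i\sigma_{i'}}/n$, independently of everything else. The matrix $W$ is symmetric, satisfies $0<\beta\le W_{ab}/n\le\alpha\le1$, and has least singular value at least $\lambda\in(0,1]$. Put
$$d=n\alpha,\qquad \Delta=2+d+\alpha/\beta,\qquad I_s=(\sqrt\alpha-\sqrt\beta)^2 .$$

The estimator knows $K,\alpha,\beta,\lambda,p,\theta$. It does not know $k,\pi,q$ or $W$. Apart from the random assignment of clusters, the model of [1] is the symmetric case with $k=2$ and $q_{aj}\in\{0,1\}$.

**Performance metric.** We compare with two oracles that know all parameters and minimize the error probability for each rating. The *$r$-local oracle* for user $i$ sees the ball of radius $r$ around $i$ and the rows of its users. The *Bayes oracle* sees the whole graph and all rows. Denote their errors on item $j$ by $\mathrm{err}^{(r)}_j$ and $\mathrm{err}^\star_j$, and set
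$$\mathcal E_r(\hat R)=\max_{i,j}\big[\Pr(\hat R_{ij}\ne R_{ij})-\mathrm{err}^{(r)}_j\big].$$
Define $\mathcal E_\star$ in the same way with $\mathrm{err}_j^\star$.

**Goal.** We want these excess errors to be small in polynomial time, uniformly over the unknown parameters.

## 3 Optimal prediction error

**Theorem 1.** *There is an absolute constant $C$ with the following property. For an integer $r\ge0$ and $\epsilon\in(0,1)$, let*
$$\mathcal N=\frac{Km\,\Delta^{r+1}e^{nI_s}}{\lambda\,p(1-2\theta)\,\epsilon}.$$
*If $n\ge\mathcal N^C$, the algorithm of Section 4 runs in time $\mathrm{poly}(n)$ and satisfies $\mathcal E_r(\hat R)\le\epsilon$.*

**Theorem 2.** *Under the assumptions of Theorem 1, the same estimator satisfies*
$$\mathcal E_\star(\hat R)\le2\epsilon+(nI_s)^{r/2}.$$

*Proof:* See Sections 5 and 6. □

Taking $c=1/(8C)$, $\epsilon=n^{-c}$ and $r=\lfloor c\log n/\log\Delta\rfloor$ gives the following.

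**Corollary 1.** *Suppose that $K$, $m$, $\Delta$, $e^{nI_s}$, $1/\lambda$ and $1/(p(1-2\theta))$ are all at most $n^c$.*

1. *A polynomial-time estimator has $\mathcal E_r\le n^{-c}$ at radius $r=\lfloor c\log n/\log\Delta\rfloor$.*
2. *If also $\limsup nI_s<1$ and $\Delta=n^{o(1)}$, then $\mathcal E_\star\to0$. If moreover $\Delta=O(1)$, then $\mathcal E_\star=n^{-\Omega(1)}$.*

The condition on $I_s$ in part 1 allows the whole range $nI_s=o(\log n)$, in which [1] finds no asymptotic gain for exact recovery. Part 2 lies in the range $I_s=O(1/n)$, which their algorithmic guarantee excludes.

**Example 1** (A spectrum of tastes). *Place $k$ equally likely clusters on a line. For constants $w_1>w_0>0$, let $W_{ab}=w_0+(w_1-w_0)e^{-|a-b|/k}$. The least eigenvalue is at least $(w_1-w_0)\tanh(1/2k)$. So the graph conditions of part 1 hold for $k\le n^{c/2}$ and large $n$, even if adjacent clusters have almost the same preferences. Those of part 2 hold if $\sqrt{w_1}-\sqrt{w_0}<1$.*

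**Implications for the value of the graph.** A *noisy $t$-parity* example is a uniform $x\in\{\pm1\}^m$ together with the product of $t$ hidden coordinates, flipped with probability $1/4$. The best known algorithms for distinguishing such examples from uniform ones take time $m^{\Omega(t)}$ [20].

**Proposition 1.** *Fix $c>0$, $p\in(0,1)$ and $\theta<1/2$. Suppose that a polynomial-time estimator has $\mathcal E_\star\to0$ uniformly over instances with $K,m\le n^c$ and the singular matrix $W=\mathbf 1\mathbf 1^\top$. Then there is a constant $C'$ such that, for every fixed $t$, noisy $t$-parities can be distinguished from uniform examples in time $O_t(m^{C'})$.*

For the constant $c$ of Corollary 1, adding $n^{-c}$ to the diagonal of this $W$ makes part 2 apply. A vanishing amount of homophily therefore removes the obstruction.

## 4 Proposed algorithm

**Tree data.** Balls of the graph are close in law to the following random tree (Lemma 5). The root has a cluster drawn from $\pi$. A vertex in cluster $a$ has independent $\mathrm{Poisson}(W_{ab}\pi_b)$ numbers of children in the clusters $b$. Every vertex has ratings and a row. We describe the algorithm with independent trees of depth $r+1$ as input, and every empirical average uses fresh samples.

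The algorithm places each child uniformly and independently in one of $J$ *slots* of its parent. The data $X^0$ are the root's row. The data $X^{\ell+1}$ consist of the root's row and, for each slot, the multiset of the depth-$\ell$ data of the children in it. Let $P_a^\ell$ be the law of $X^\ell$ given root cluster $a$, and let $P^\ell=\sum_a\pi_aP_a^\ell$. We write $\mathbb E_a$ and $\mathbb E$ for the corresponding expectations.

We use three subroutines. Their numerical parameters are set in Section 5.

*Sibling matrix.* For a vector-valued function $F$ of depth-$\ell$ data, let $\hat A_F$ be the empirical mean of
$$d^{-2}\sum_{y\ne y'}F(y)F(y')^\top .$$
The sum runs over ordered pairs of distinct children of the root, each identified with its data.

*Whiten$(G,Q)$.* Let $\hat C$ be the empirical mean of $GG^\top$ under $Q$. Return $(\hat C+\tau^2I)^{-1/2}G$.

*Compress$(g_1,\dots,g_t)$.* Here $g_j$ is a vector-valued function of the $j$-th part of the data. Write $\bar F=F\,\mathbf 1\{\|F\|\le M\}$. Start with $h_0=1$, and for $j=1,\dots,t$ set
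$$F_j=h_{j-1}\otimes g_j,\qquad h_j=U_j^\top F_j .$$
The columns of $U_j$ are the top $K$ orthonormal eigenvectors of $\hat A_{\bar F_j}$, or all of them if there are fewer. Return $\bar h_t$.

**Algorithm description.**

*Stage 1 (Features of a row).* For $t=1,\dots,m$, we construct a predictor $\kappa_t(\cdot\mid x_{<t})$ of the $t$-th entry. Draw $N_0$ fresh rows. Each row $x$ defines a product distribution on $\Sigma^t$:
$$Q^x=\kappa_1\otimes\kappa_2(\cdot\mid x_1)\otimes\cdots\otimes\kappa_{t-1}(\cdot\mid x_{<t-1})\otimes\mathrm{Unif}(\Sigma).$$
For each $Q=\bigotimes_jQ_j$ in this list, let $f_Q$ be the output of Compress with $g_j(x_j)=\big(\mathbf 1\{x_j=y\}/\sqrt{Q_j(y)}\big)_{y\in\Sigma}$.

Let $\rho$ be the average of the list. Let $G$ be the concatenation of the functions $Qf_Q/\rho$, and let $g=\mathrm{Whiten}(G,\rho)$. With $\hat b$ the empirical mean of $g$ over rows, put $\hat P_t=\rho\langle\hat b,g\rangle$. Let $\hat\kappa_t(\cdot\mid x_{<t})$ be proportional to the positive part of $\hat P_t(x_{<t},\cdot)$, or uniform if that part vanishes. Set
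$$\kappa_t=\Big(1-\frac1{2m}\Big)\hat\kappa_t+\frac1{6m}.$$
After step $t=m$, keep $\rho_0=\rho$ and $f_0=g$.

*Stage 2 (Messages).* For $\ell=0,\dots,r-1$, let $\hat b$ be the empirical mean of $f_\ell(X^\ell)$. Let $\hat S$ be the square root of the positive part of $\hat A_{f_\ell}$. Define the message
$$\psi_\ell=\frac{\hat Sf_\ell}{\max\{\langle\hat b,f_\ell\rangle,\ \|\hat Sf_\ell\|\}},\tag{1}$$
with $0/0=0$. Let $g=\mathrm{Whiten}(\psi_\ell,P^\ell)$. For the contents of a slot, define
$$\tilde g=e^{d/2J}\cdot\begin{cases}(1,0)&\text{if the slot is empty},\\ \big(0,\sqrt{J/d}\;g(y)\big)&\text{if it holds exactly one child }y,\\ (0,0)&\text{otherwise.}\end{cases}$$
Set $f_{\ell+1}=\mathrm{Compress}(f_0,\tilde g,\dots,\tilde g)$, applied to the root's row and its $J$ slots.

*Stage 3 (Prediction).* Let $\hat b$ be the empirical mean of $f_r(X^r)$. To predict item $j$ from a user's data $x$, let $x^y$ be $x$ with the root's $j$-th entry replaced by $y\in\Sigma$. Put
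$$s_y=\rho_0(\text{root row of }x^y)\,\langle\hat b,f_r(x^y)\rangle,\qquad v_\pm=\frac12\Big(\sum_ys_y\pm\frac{s_{+1}-s_{-1}}{p(1-2\theta)}\Big).\tag{2}$$
Output the sign that maximizes $v_\pm\Pr(x_j\mid R_j=\pm1)$.

**Remark 1.** *An analysis that lost a factor $\mathrm{poly}(K)$ per level would need $K^{O(r)}$ users, which allows only constant depth when $K=n^c$. We avoid this by keeping two kinds of error apart. Sampling and compression errors are amplified by polynomial factors, but only in the level where they arise. Inherited errors are relative errors in each cluster's own likelihood. The normalization (1) passes them on with an absolute constant factor.*

## 5 Proof of Theorem 1

Throughout, *polynomial* means at most $\mathcal N^{O(1)}$ with an absolute exponent. Note that $1/d\le K/\lambda$. The lemmas are proved in the appendix.

### 5.1 Subroutines

Call $F$ a *Bessel system* for a probability measure $Q$ if $\mathbb E_QFF^\top\preceq I$. The maps $w\mapsto\langle w,F\rangle$ and $u\mapsto\mathbb E_Q[uF]$ are then contractions between Euclidean space and $L^2(Q)$. Hence the operator
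$$T_Fu=\langle\mathbb E_Q[uF],F\rangle$$
satisfies $0\preceq T_F\preceq I$. If $L_a$ is the likelihood ratio of cluster $a$ with respect to $Q$, then $T_FL_a=\langle\mathbb E_aF,F\rangle$.

Define
$$z_b=\big(\sqrt{\pi_a}\,W_{ab}/d\big)_{a\in[k]},\qquad Z_F=\sum_b\pi_bz_b(\mathbb E_bF)^\top,\qquad A_F=Z_F^\top Z_F .$$
Since $W_{ab}\le d$, we have $\|z_b\|\le1$.

**Lemma 1.** *The sibling matrix has mean $A_F$. If $\|\hat A_F-A_F\|\le\lambda^2\zeta^2/(2d^2K^3)$, then every $\mathbb E_aF$ is within distance $\zeta$ of the span of the top $K$ eigenvectors of $\hat A_F$.*

Every function that the algorithm averages will have a polynomial supremum norm. The root's degree is dominated by $\mathrm{Poisson}(d)$. By Chebyshev's inequality in Frobenius norm, polynomially many samples therefore give any inverse polynomial accuracy, with any inverse polynomial failure probability. There are polynomially many averages. We choose the sample sizes so that all are as accurate as required below, except with total probability $\epsilon/8$.

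**Lemma 2.** *Let $Y_1,\dots,Y_t$ be parts of the data that are independent given the root's cluster. Let $L_{aj}$ be the likelihood ratio of $Y_j$ under cluster $a$ with respect to a probability measure $Q_j$. Put $Q=\bigotimes_jQ_j$ and $L_a=\prod_jL_{aj}$. Let $g_j$ be a Bessel system for $Q_j$ of dimension at most $D$.*

*Given $B\ge1$ and $\zeta\in(0,1)$, one can choose $M$ and the inverse accuracy of the averages polynomial in $t,K,D,B,d,1/\lambda,1/\zeta$ so that Compress returns a Bessel system $f$ for $Q$ with the following property. For every $a$ with $\|L_a\|_4\le B$,*
$$\Big\|T_fL_a-\prod_jT_{g_j}L_{aj}\Big\|_1\le\zeta .$$
*If every $T_{g_j}$ is the identity, this bound also holds in $L^2(Q)$.*

**Lemma 3.** *If $\|\hat C-\mathbb E_QGG^\top\|\le\tau^2$, then $g=\mathrm{Whiten}(G,Q)$ is a Bessel system for $Q$ with $\|g\|\le\|G\|/\tau$. For every $u\in L^2(Q)$ and every vector $w$,*
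$$\|u-T_gu\|_2\le\|u-\langle w,G\rangle\|_2+\sqrt2\,\tau\|w\|.$$

We fix the parameters
$$\eta=\frac{\epsilon p(1-2\theta)}{12K(20\Delta)^r},\qquad J=\Big\lceil\frac{d^2}{\eta^2}\Big\rceil,\qquad N_0=\Big\lceil128K^4\log\frac{8Km}\epsilon\Big\rceil,$$
$$\delta_0=\frac1{16Km^2(24Km)^3},\qquad \zeta_0=\frac12\min\{\delta_0,\ \eta^2e^{-6nI_s}\}.$$
Each of these and its inverse is polynomial.

### 5.2 Analysis of Stage 1

Let $P_{a,\le t}$ and $P_{\le t}$ be the laws of the first $t$ entries under $P_a^0$ and $P^0$.

**Lemma 4.** *Suppose that $\|\hat P_j-P_{\le j}\|_1\le\delta_0$ for all $j<t$. Then for each $a$, a fresh row $x$ satisfies $\|P_{a,\le t}/Q^x\|_{L^4(Q^x)}\le12K$ with probability at least $1/(128K^4)$.*

We argue by induction on $t$, the hypothesis of Lemma 4 being vacuous for $t=1$. Except with probability $\epsilon/(8m)$, every $a$ has a distribution $Q$ in the list that satisfies the bound of Lemma 4.

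Apply the $L^2$ part of Lemma 2 with $B=12K$ and accuracy $\zeta_0/(2\sqrt{N_0})$. Let $w_a$ equal $\mathbb E_af_Q$ in the block of this $Q$ and zero elsewhere. Then $\|w_a\|\le12K$. Since $Q\le N_0\rho$,
$$\|P_{a,\le t}/\rho-\langle w_a,G\rangle\|_{L^2(\rho)}\le\zeta_0/2,\qquad\|P_{a,\le t}/\rho\|_{L^4(\rho)}\le12KN_0 .$$
Also $\|G\|\le N_0M$.

By Lemma 3 with $\tau=\zeta_0/(36K)$, the operator $T_g$ reproduces each $P_{a,\le t}/\rho$ to within $\zeta_0$. If $\|\hat b-\mathbb Eg\|\le\zeta_0$, it follows that $\|\hat P_t-P_{\le t}\|_1\le2\zeta_0\le\delta_0$. This closes the induction.

Thus $f_0$ is a Bessel system for $\rho_0$ with polynomial dimension and supremum norm. The ratios $L_a^0=P_a^0/\rho_0$ satisfy
$$\|L_a^0\|_4\le12KN_0,\qquad\|T_{f_0}L_a^0-L_a^0\|_2\le\zeta_0 .\tag{3}$$

### 5.3 Analysis of Stage 2

At level $\ell$, let $\varphi_a=\pi_aP_a^\ell/P^\ell$ be the posterior of the root's cluster. Put
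$$u_a=\frac1d\sum_bW_{ab}\varphi_b\in[\beta/\alpha,1],\qquad\Phi=\sum_b\varphi_bz_b=(\sqrt{\pi_a}\,u_a)_a .$$
The vector $\Phi$ is the true belief propagation message, and $\|\Phi\|\le1$. Given that a parent has cluster $a$, its slots are independent Poisson processes with intensity $(d/J)u_aP^\ell$.

Let $\rho_{\ell+1}$ be the product of $\rho_0$ and $J$ Poisson processes of intensity $(d/J)P^\ell$. This measure is used only in the analysis. Write $L_a^\ell=P_a^\ell/\rho_\ell$.

We prove by induction that $f_\ell$ is a Bessel system for $\rho_\ell$, and that there are functions $e_a,\xi_a$ with
$$T_{f_\ell}L_a^\ell=L_a^\ell(1+e_a)+\xi_a,\qquad\sum_a\pi_a\mathbb E_ae_a^2\le\epsilon_\ell^2,\qquad\|\xi_a\|_{L^1(\rho_\ell)}\le\eta^2,\tag{4}$$
where $\epsilon_\ell=(20\Delta)^\ell\eta$. For $\ell=0$, this follows from (3) with $e_a=0$. Assume it for some $\ell<r$.

*Step 1 (The learned message is correct in an unknown frame).* Write $f=f_\ell$, $L_a=L_a^\ell$ and $L=\sum_a\pi_aL_a$. The polar decomposition gives $Z_f=OA_f^{1/2}$ with $\|O\|\le1$. We require
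$$\|\hat b-\mathbb Ef\|\le\eta^2,\qquad\sup\|(\hat S-A_f^{1/2})f\|\le\eta^2 .$$
Inverse polynomial accuracy suffices for the second bound, because $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$ for positive semidefinite matrices.

Define the pointwise error
$$E=\|Z_ff-L\Phi\|+\|(\hat S-A_f^{1/2})f\|+|\langle\hat b,f\rangle-L| .$$
We have the identities
$$Z_ff=\sum_a\pi_a(T_fL_a)z_a,\qquad L\Phi=\sum_a\pi_aL_az_a,\qquad\langle\mathbb Ef,f\rangle=\sum_a\pi_aT_fL_a .$$
With (4), they give
$$E\le2L\sum_a\varphi_a|e_a|+\xi,\qquad\text{where }\xi\ge0\text{ and }\|\xi\|_{L^1(\rho_\ell)}\le4\eta^2 .$$

Let $\omega$ be the denominator in (1). Since $\|A_f^{1/2}f\|=\|Z_ff\|$ and $\|\Phi\|\le1$, we have $\|\hat Sf\|\le L+E$. Hence $|\omega-L|\le E$. Using $\hat Sf=\omega\psi_\ell$ and $\|\psi_\ell\|\le1$,
$$L\|O\psi_\ell-\Phi\|\le|L-\omega|+\|O\hat Sf-L\Phi\|\le2E .$$
Also $\|O\psi_\ell-\Phi\|\le2$. Therefore
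$$\|O\psi_\ell-\Phi\|\le4\sum_a\varphi_a|e_a|+2\min\{1,\xi/L\}.$$
By Jensen's inequality, $\mathbb E(\sum_a\varphi_a|e_a|)^2\le\sum_a\pi_a\mathbb E_ae_a^2\le\epsilon_\ell^2$. Moreover $\mathbb E\min\{1,\xi/L\}^2\le\mathbb E[\xi/L]\le4\eta^2$. We conclude that
$$\big(\mathbb E\|O\psi_\ell-\Phi\|^2\big)^{1/2}\le4\epsilon_\ell+4\eta .\tag{5}$$

*Step 2 (The likelihood of one child).* Whiten $\psi_\ell$ with $\tau=\eta/\sqrt{2K}$. Let $\hat u_a=T_gu_a$ and $\gamma_a=\|\hat u_a-u_a\|_{L^2(P^\ell)}$. In Lemma 3, take $w$ to be the $a$-th row of $O$ divided by $\sqrt{\pi_a}$. Then $\|w\|\le\sqrt K$ and
$$u_a-\langle w,\psi_\ell\rangle=(\Phi-O\psi_\ell)_a/\sqrt{\pi_a}.$$
By (5) and Minkowski's inequality,
$$\Big(\sum_a\pi_a\gamma_a^2\Big)^{1/2}\le4\epsilon_\ell+5\eta\le9\epsilon_\ell .\tag{6}$$
In particular, $\Delta\gamma_a\le9\Delta\sqrt K\epsilon_\ell\le1/2$ for every $a$.

*Step 3 (All children).* Under $\rho_{\ell+1}$, the second moment matrix of $\tilde g$ is $\mathrm{diag}(1,\mathbb Egg^\top)\preceq I$. The likelihood ratio of one slot is
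$$e^{(d/J)(1-\mathbb Eu_a)}\prod_yu_a(y).$$
By the definition of $\tilde g$, the operator $T_{\tilde g}$ maps it to $e^{(d/J)(1-\mathbb Eu_a)}$ times $1$, $\hat u_a(y)$ or $0$, according as the slot holds no child, one child $y$, or more.

Let $L_a^{\rm ch}$ be the product of the $J$ slot ratios. The product of their images is then exactly $L_a^{\rm ch}(1+e_a')$, where
$$1+e_a'=\mathbf 1\{\text{no two children share a slot}\}\prod_y\frac{\hat u_a(y)}{u_a(y)} .$$

For a Poisson process of intensity $\mu$, the expectation of $\prod_yh(y)$ is $\exp\int(h-1)\,d\mu$. Apply this to $\hat u_a/u_a$ and its square. Two children share a slot with probability at most $d^2/J$, so
$$\mathbb E_a(e_a')^2\le\frac{d^2}J+(e^{s}-1)^2+e^{2s}(e^{v}-1),$$
where
$$s=d\,\mathbb E(\hat u_a-u_a),\qquad v=d\,\mathbb E\frac{(\hat u_a-u_a)^2}{u_a}.$$
Here $|s|\le\Delta\gamma_a\le1/2$ and $v\le d(\alpha/\beta)\gamma_a^2\le\Delta^2\gamma_a^2/4$. Hence $\mathbb E_a(e_a')^2\le\eta^2+4\Delta^2\gamma_a^2$. By (6),
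$$\Big(\sum_a\pi_a\mathbb E_a(e_a')^2\Big)^{1/2}\le\eta+18\Delta\epsilon_\ell\le\epsilon_{\ell+1}.\tag{7}$$

*Step 4 (Compression adds only a remainder).* The same Poisson formula gives
$$\|L_a^{\rm ch}\|_4^4=\exp\big(d\,\mathbb E[u_a^4-4u_a+3]\big)\le\exp\big(6d(1-\beta/\alpha)^2\big)\le e^{24nI_s}.$$
Since $L_a^{\ell+1}=L_a^0L_a^{\rm ch}$, Lemma 2 applies with $B=12KN_0e^{6nI_s}$ and accuracy $\zeta_0$. It shows that $T_{f_{\ell+1}}L_a^{\ell+1}$ is within $\zeta_0$ in $L^1(\rho_{\ell+1})$ of
$$(T_{f_0}L_a^0)\,L_a^{\rm ch}(1+e_a').$$
As $T_{\tilde g}$ is a contraction, $\|L_a^{\rm ch}(1+e_a')\|_2\le e^{6nI_s}$. By (3), replacing $T_{f_0}L_a^0$ by $L_a^0$ costs at most $\zeta_0e^{6nI_s}$ in $L^1$. The two costs sum to at most $\eta^2$. Together with (7), this proves (4) at level $\ell+1$.

The required accuracies do not compound across levels. For $\ell\ge1$, the function $f_\ell$ has dimension at most $K$, and its truncation level depends only on the global parameters and the dimension of $f_0$. Every $\psi_\ell$ is bounded by one. Evaluating $f_{\ell+1}$ calls $f_\ell$ once per child, so an evaluation takes polynomial time per vertex of the tree.

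### 5.4 Analysis of Stage 3

Let $\hat P=\rho_r\langle\hat b,f_r\rangle$, with $\|\hat b-\mathbb Ef_r\|\le\eta^2$. By (4),
$$\|\hat P-P^r\|_1\le\epsilon_r+2\eta^2\le\epsilon p(1-2\theta)/4 .$$
The numbers $s_y$ in (2) equal $\hat P(x^y)$ up to a common positive factor, which does not affect the decision.

Let $x^-$ denote the data other than the root's entry $x_j$. Given the rating $R_j$, the entry $x_j$ is independent of $x^-$. So with $P^r(x^y)$ in place of $s_y$, formula (2) gives exactly $v_\pm=\Pr(R_j=\pm1,x^-)$. The resulting rule is optimal for $X^r$.

Using $\hat P$ changes the $v_\pm$ by at most $\|\hat P-P^r\|_1/(p(1-2\theta))\le\epsilon/4$, summed over both signs and all $x^-$. This sum bounds the excess error of the plug-in rule. The slots are assigned independently of all else and carry no information. After adding the failure probabilities, the error on independent trees is within $\epsilon/2$ of the optimal error $\mathrm{err}_j^{\rm tree}$ from depth-$r$ data.

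It remains to pass to the graph. Let $\mathrm{err}_j^+$ be the optimal error on the tree when the clusters at depth $r$ are also revealed.

**Lemma 5.** *Let $S$ be polynomial and let $C$ be large enough.*

1. *The balls of radius $r+1$ around any $S$ distinct users, with their clusters, ratings and rows, can be coupled to equal $S$ disjoint independent trees with probability at least $1-\epsilon/4$.*
2. *$\mathrm{err}_j^\star\ge\mathrm{err}_j^+-\epsilon$.*

We train on the balls around a fixed set of users, and predict for each other user from her own ball. A second, disjoint training set serves the users in the first. If the balls involved are not disjoint trees, the output is arbitrary. By part 1,
$$\Pr(\hat R_{ij}\ne R_{ij})\le\mathrm{err}_j^{\rm tree}+3\epsilon/4,\qquad\mathrm{err}_j^{(r)}\ge\mathrm{err}_j^{\rm tree}-\epsilon/4 .\tag{8}$$
The second bound uses the fact that user names carry no information, by symmetry. This proves Theorem 1. □

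## 6 Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** By (8) and Lemma 5, it suffices to show that $\mathrm{err}_j^{\rm tree}-\mathrm{err}_j^+\le(nI_s)^{r/2}$. This is immediate if $r=0$ or $\alpha=\beta$, so assume neither.

Let $\partial$ denote the clusters at depth $\ell$. Define $\varphi^+,u_a^+$ as $\varphi,u_a$, but conditionally on $(X^\ell,\partial)$. With $\sigma$ the root's cluster, put
$$H_\ell=I(\sigma;\partial\mid X^\ell)=\mathbb E\,\mathrm{KL}(\varphi^+\|\varphi).$$

Given $X^{\ell+1}$ and $\sigma=a$, the boundaries below different children are independent. The boundary below a child with data $y$ has law $\Pr(\partial\mid y)\,u_a^+(y,\partial)/u_a(y)$.

Conditional mutual information is at most the mean divergence from any kernel that ignores $\sigma$. Use the kernel $\prod_y\Pr(\partial\mid y)$. Since $\mathbb E[u_a^+\mid X^\ell]=u_a$, we obtain
$$H_{\ell+1}\le\sum_a\pi_a\,d\,\mathbb E\Big[u_a^+\log\frac{u_a^+}{u_a}-u_a^++u_a\Big].\tag{9}$$

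Write $du_a=w(x_a)$, where
$$w(x)=n\big(\alpha x+\beta(1-x)\big),\qquad x_a=\sum_b\varphi_b\frac{W_{ab}/n-\beta}{\alpha-\beta}\in[0,1].$$
Define $x_a^+$ likewise. The bracket in (9), multiplied by $d$, is the Bregman divergence of $w\log w$ between $x_a^+$ and $x_a$. By Cauchy–Schwarz, $\alpha/(1-x)+\beta/x\ge(\sqrt\alpha+\sqrt\beta)^2$. Hence
$$(w\log w)''(x)=\frac{n(\alpha-\beta)^2}{\alpha x+\beta(1-x)}\le\frac{nI_s}{x(1-x)} .$$
The binary divergence $\mathrm{kl}$ is the Bregman divergence of a function with second derivative $1/(x(1-x))$. Therefore
$$H_{\ell+1}\le nI_s\sum_a\pi_a\,\mathbb E\,\mathrm{kl}(x_a^+\|x_a).$$

Each expectation on the right is at most $H_\ell$, by data processing. It is also at most $\log2$, being a difference of mean binary entropies. Thus $H_r\le(nI_s)^r$.

The posterior probability of $R_j=+1$ is the average of $\Pr(R_j=+1\mid\sigma,x_j)$ under $\varphi$ or $\varphi^+$. By Pinsker's inequality,
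$$\mathrm{err}_j^{\rm tree}-\mathrm{err}_j^+\le\mathbb E\,\mathrm{TV}(\varphi^+,\varphi)\le\sqrt{H_r/2}.\qquad\square$$

**Proof of Proposition 1.** We use the familiar encoding of parities as mixtures [13, 14]. A noisy $t$-parity example is a vector of $m+1$ ratings in our model, with one cluster for each of the $2^t$ values of the hidden coordinates. Take $n=\lceil(m+1)^{1/c}\rceil$ examples, and simulate the sampling, the flips and the graph. The graph is independent of the clusters.

For uniform examples, every estimator errs on the last item with probability at least $e_0=p\theta+(1-p)/2$.

For parity examples, consider the following rule. Report the last entry if it is revealed. Otherwise report the product of the hidden coordinates if all are revealed, and guess if not. Its error is $e_0-g_t$, where $g_t=(1-p)(p(1-2\theta))^t/4>0$.

So for large $m$, the assumed estimator has error at most $e_0-g_t/2$. The simulator knows the true ratings, and $O(g_t^{-2})$ independent runs distinguish the two cases. The exponent of the running time does not depend on $t$. □

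## 7 Conclusion

On a sparse block model with a nonsingular connectivity matrix, the ratings of polynomially many unseparated clusters can be predicted as well as by belief propagation with the true parameters, up to logarithmic depth. Under the conditions of Corollary 1(2), this is asymptotically the best possible.

The result has limits. The exponent $C$ is large, and users must greatly outnumber items. We do not know whether the factor $e^{nI_s}$, or the power of $\alpha/\beta$, is necessary. For $nI_s\ge1$ we prove only local optimality.

## Appendix: Proofs of lemmas

### A. Proof of Lemma 1

Given root cluster $a$, the children's data form a Poisson process of intensity $\sum_bW_{ab}\pi_bP_b^\ell$. The sum over ordered pairs therefore has mean $v_av_a^\top$, where $v_a=\sum_bW_{ab}\pi_b\mathbb E_bF$. The $a$-th row of $Z_F$ is $\sqrt{\pi_a}\,v_a^\top/d$. This proves the first claim.

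The matrix $A_F$ has rank at most $K$. Let $v$ be a unit vector orthogonal to the top $K$ eigenvectors of $\hat A_F$. Weyl's inequality gives
$$\|Z_Fv\|^2\le2\|\hat A_F-A_F\|\le\frac{\lambda^2\zeta^2}{d^2K^3}.$$
On the other hand,
$$Z_Fv=\mathrm{diag}(\sqrt\pi)\,(W/d)\,\mathrm{diag}(\pi)\,(\langle\mathbb E_bF,v\rangle)_b .$$
The product of the three matrices has least singular value at least $\lambda/(dK^{3/2})$. Thus $|\langle\mathbb E_aF,v\rangle|\le\zeta$ for every $a$. □

### B. Proof of Lemma 2

Set $\zeta_1=\zeta/(4tB)$ and $M=\sqrt{KD}\,(B/\zeta_1)^2$, and use Lemma 1 with accuracy $\zeta_1$. The Bessel property is preserved by tensor products over independent coordinates, by multiplication by $U_j^\top$, and by truncation.

Fix $a$ with $\|L_a\|_4\le B$, and drop it from the likelihood ratios. Every $L_j$ has $L^4$ norm at least one, so every partial product has $L^4$ norm at most $B$.

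For a Bessel system $F$ of dimension at most $KD$, Markov's and Hölder's inequalities give
$$Q(\|F\|>M)\le(\zeta_1/B)^4,\qquad\|L\,\mathbf 1\{\|F\|>M\}\|_2\le\zeta_1 .\tag{10}$$
Hence $\|\mathbb E_aF_j-\mathbb E_a\bar F_j\|\le\zeta_1$. By Lemma 1, $\|(I-U_jU_j^\top)\mathbb E_aF_j\|\le2\zeta_1$.

Conditional independence gives $\mathbb E_aF_j=\mathbb E_ah_{j-1}\otimes\mathbb E_ag_j$. Therefore
$$\big\|T_{h_j}L_{\le j}-(T_{h_{j-1}}L_{<j})(T_{g_j}L_j)\big\|_2=\big\|\langle(I-U_jU_j^\top)\mathbb E_aF_j,F_j\rangle\big\|_2\le2\zeta_1 .$$
Put $\nu=\prod_jT_{g_j}L_j$. Since $\prod_{i>j}\|T_{g_i}L_i\|_2\le B$, telescoping gives $\|T_{h_t}L-\nu\|_2\le2tB\zeta_1$.

Let $\chi=\mathbf 1\{\|h_t\|\le M\}$. Then $T_fL=\chi T_{h_t}(\chi L)$, so (10) yields $\|T_fL-\chi\nu\|_2\le(2tB+1)\zeta_1$. Finally,
$$\|(1-\chi)\nu\|_1\le B\,Q(\chi=0)^{1/2}\le\zeta_1 .$$
If $\nu=L$, then (10) also gives $\|(1-\chi)\nu\|_2\le\zeta_1$. Both claims follow. □

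### C. Proof of Lemma 3

Let $C_0=\mathbb E_QGG^\top$. We have $C_0\preceq\hat C+\tau^2I\preceq C_0+2\tau^2I$ and $\hat C\succeq0$. These give the Bessel property and the norm bound.

For $v=\langle w,G\rangle$,
$$\|(I-T_g)v\|_2^2\le\langle v,(I-T_g)v\rangle\le w^\top\big(C_0-C_0(C_0+2\tau^2I)^{-1}C_0\big)w\le2\tau^2\|w\|^2 .$$
Also $\|(I-T_g)(u-v)\|_2\le\|u-v\|_2$. The triangle inequality finishes the proof. □

### D. Proof of Lemma 4

All laws in this proof are on $\Sigma^{t-1}$, and we abbreviate the row laws as $P_a=\bigotimes_jP_{aj}$ and $P$. For $j<t$, define
$$\Lambda_j(x)=\prod_{i\le j}\frac{P_{ai}(x_i)}{\kappa_i(x_i\mid x_{<i})},\qquad\mu_j(x)=\sum_y\frac{P_{aj}(y)^4}{\kappa_j(y\mid x_{<j})^3}\ge1 .$$
The fourth power of the norm in the lemma is at most $27\prod_{j<t}\mu_j(x)$. So it suffices to obtain $\prod_j\mu_j\le256K^3$.

*The predictors rarely underestimate.* The hypothesis and the triangle inequality give
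$$\sum_{x_{\le j}}P(x_{<j})\,\big|\hat\kappa_j(x_j\mid x_{<j})-P(x_j\mid x_{<j})\big|\le2\delta_0 .$$
Thus the event $\hat\kappa_j(x_j\mid x_{<j})<(1-\frac1{2m})P(x_j\mid x_{<j})$ has $P$-probability at most $4m\delta_0$. If this occurs for no $j$, then for all $j$,
$$\prod_{i\le j}\kappa_i\ge\Big(1-\frac1{2m}\Big)^{2m}P(x_{\le j})\ge\frac{P_a(x_{\le j})}{4K}.$$
Since $P_a\le KP$, the event $\mathcal F=\{\max_j\Lambda_j>4K\}$ has $P_a(\mathcal F)\le4Km^2\delta_0$.

*Change of measure.* Let $\tilde P$ be the law with conditionals
$$\tilde P(y\mid x_{<j})=\frac{P_{aj}(y)^4}{\kappa_j(y\mid x_{<j})^3\,\mu_j(x)} .$$
Then
$$\tilde P(x_{\le j})=\frac{P_a(x_{\le j})\Lambda_j^3}{\prod_{i\le j}\mu_i}\le P_a(x_{\le j})\Lambda_j^3 .\tag{11}$$
At the first $j$ with $\Lambda_j>4K$, we have $\Lambda_j\le24Km$, because $\kappa_j\ge1/(6m)$. Summing (11) over these prefixes gives
$$\tilde P(\mathcal F)\le(24Km)^3P_a(\mathcal F)\le1/4 .$$

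The equality in (11) also gives $\mathbb E_{\tilde P}[\mathbf 1_{\mathcal F^c}\prod_j\mu_j]\le64K^3$. By Markov's inequality, the event $\mathcal F^c\cap\{\prod_j\mu_j\le256K^3\}$ has $\tilde P$-probability at least $1/2$. On this event, $\tilde P\le64K^3P_a\le64K^4P$. Its $P$-probability is therefore at least $1/(128K^4)$. □

### E. Proof of Lemma 5

*Part 1.* Let $V=\lceil8S\Delta^{r+1}/\epsilon\rceil$. By Markov's inequality, the $S$ trees have more than $V$ vertices in total with probability at most $\epsilon/8$.

Explore the balls breadth first. Reveal a user's cluster when she is discovered, and all her edges when she is processed. Stop if more than $V$ users are discovered. Given the history, the undiscovered users have independent clusters with law
$$\pi'_b\propto\pi_b\prod_{v\text{ processed}}(1-W_{\sigma_vb}/n).$$
For large $C$ we have $V\alpha\le1/2$, and so $|\pi_b'/\pi_b-1|\le2V\alpha$.

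Consider processing a user of cluster $a$ while $n'\ge n-V$ users are undiscovered. By Poisson approximation, her numbers of new neighbors in the various clusters are within $n\alpha^2$, in total variation, of independent Poisson variables with means $n'\pi'_bW_{ab}/n$. These means differ from $\pi_bW_{ab}$ by at most $V\alpha(1+2d)$ in total.

Over the whole exploration, an additional edge between discovered users has probability at most $V^2\alpha$. Ratings and rows can be coupled exactly once the clusters agree. The coupling thus succeeds, with at most $V$ users, except with probability $\epsilon/8+O(V^2\Delta^2/n)\le\epsilon/4$.

*Part 2.* Explore from user $i$, processing only users at distance less than $r$. Except with probability $\epsilon/4$, at most $V$ users are discovered. In that case, replace $\pi'$ by $\pi$ for the undiscovered users. Since $\mathrm{KL}(\pi'\|\pi)\le4V^2\alpha^2$, Pinsker's inequality shows that this changes the law by $O(Vd/\sqrt n)\le\epsilon/4$.

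In the modified model, the remaining edges and rows depend on the explored part only through its set of users and the clusters at distance $r$. Once these clusters are revealed, the remaining data give no further information on $R_{ij}$. By part 1, the best error from the explored data and these clusters is at least $\mathrm{err}_j^+-\epsilon/4$. The three losses sum to less than $\epsilon$. □
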